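\documentclass[leqno,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Rn}{\mathbf{R}^n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tto}{\rightrightarrows}

\begin{document}

\title{A short proof of the structure theorem\\ for conservative fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conservative fields model the output of automatic differentiation on nonsmooth programs. Lewis and Tian showed that, for semi-algebraic data, they differ from the Clarke subdifferential only by vectors normal to a Whitney stratification. We derive this characterization directly from the existence of such stratifications. The idea is to replace the set-valued discrepancy between field and subdifferential by the orthogonal projector onto its span: any stratification making that matrix continuous on each stratum will do.
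\end{abstract}

\section{Introduction}

Automatic differentiation applies the rules of calculus to each step of a program, even when some steps are nonsmooth. The answers can be wrong, but the errors have a pattern. To adapt a standard kind of example (see \cite{BP-ad}), write $s^+=\max\{0,s\}$, and evaluate the linear function $f(a,b)=a-b$ by the formula
\begin{equation}\label{example}
f(a,b)~=~(a-b)^+-(b-a)^+ .
\end{equation}
A solver that assigns $s^+$ the derivative zero at $s=0$ returns the true gradient $(1,-1)$ when $a\ne b$, but returns $(0,0)$ on the line $a=b$. The error is normal to the very line on which it occurs. It is therefore orthogonal, at almost all times, to the velocity of any trajectory, so the chain rule survives.

Bolte and Pauwels \cite{BP} take that chain rule as the defining property of a \emph{conservative field}. Lewis and Tian \cite{LT} prove that, in the semi-algebraic world, the example is typical: a conservative field departs from the Clarke subdifferential $\partial f$ only in directions normal to the manifolds in some Whitney stratification.

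The argument in \cite{LT} is brief because it assembles several substantial results. It takes one stratification from the variational stratification theorem for conservative fields \cite[Theorem 4]{BP}, refines it by a second that is the image of a stratification of the graph of $f$ \cite[Lemma 8]{BDLS}, and compares Riemannian gradients on the two using the projection formula for Clarke subgradients \cite[Proposition 4]{BDLS}. Its converse combines further results from \cite{BP} with a truncation argument. Davis and Drusvyatskiy \cite[Theorem 3.5]{DD}, in a more general setting, give another route. They pass through semismoothness, use semi-algebraic selections and the generic inner semicontinuity of set-valued mappings, and again quote the projection formula. Pauwels \cite[Section 3.3]{P} constructs variational stratifications recursively, starting from a comparison of two definable selections of the field.

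The proof here needs none of those results. From semi-algebraic geometry it takes only the Tarski--Seidenberg principle and the classical stratification theorem, both of which also underlie the earlier proofs. Given a conservative field $G$, we consider the matrix $P(x)$ that projects orthogonally onto the span of $G(x)-\partial f(x)$. Along any trajectory, $P(x)\dot x$ vanishes almost always. Along a smooth trajectory in a manifold where $P$ is continuous, it must then vanish always, and that is the required normality. Since $P$ is single-valued, one application of the stratification theorem supplies the manifolds, with no selections and no induction on dimension. In the example (\ref{example}), $P$ is zero on two open half-planes, and on the line between them it projects onto the span of $(1,-1)$.

This use of the projector is the step we believe to be new. The other two ingredients are known, and we prove each in a few lines. That curves are almost always tangent to strata appears in \cite[Lemma 4.13]{DIL}. The chain rule for $\partial f$ is \cite[Theorem 5.8]{DDKL}. Our argument for it borrows the idea behind \cite[Proposition 4]{BDLS}, that subgradients give normals to a stratification of the graph, but we lift the curve to the graph instead of projecting the strata to the domain. Riemannian gradients then never arise.

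\section{Stratifying conservative fields}

We follow the terminology of \cite{LT}. An \emph{operator} on $\Rn$ is a set-valued mapping $G\colon\Rn\tto\Rn$. It is \emph{closed} or \emph{semi-algebraic} when its graph is, and \emph{locally bounded} when it is bounded on some neighborhood of each point. It is a \emph{selection} of an operator $H$ when $G(x)\subset H(x)$ for all $x$. Sums and differences of operators are pointwise: $(G\pm H)(x)=\{g\pm h: g\in G(x),~h\in H(x)\}$. By a \emph{curve} we always mean an absolutely continuous map on $[0,1]$.

The \emph{Clarke subdifferential} \cite{C} of a locally Lipschitz function $f\colon\Rn\to\R$ is
\[
\partial f(x)~=~\operatorname{conv}\big\{\lim_r\nabla f(x_r): x_r\to x,~ f \text{ is differentiable at each } x_r\big\},
\]
a nonempty set by Rademacher's theorem.

\begin{defn}[{\cite[Lemma 2]{BP}}]
Let $f\colon\Rn\to\R$ be locally Lipschitz. An operator $G$ on $\Rn$ \emph{obeys the chain rule} for $f$ if, for each curve $x(\cdot)$ in $\Rn$, almost every time $t$ satisfies
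\[
\tfrac{d}{dt}f\big(x(t)\big)~=~\ip{g}{\dot x(t)}\quad\text{for all } g\in G\big(x(t)\big).
\]
If $G$ is also closed, locally bounded, and nonempty-valued, then it is a \emph{conservative field} for $f$.
\end{defn}

Now consider a partition $\W$ of a closed set $S$ in a Euclidean space into finitely many embedded $C^1$ manifolds, called \emph{strata}. At a point $x$ of a stratum $\M$, we write $T_\M(x)$ for the tangent space and $N_\M(x)$ for its orthogonal complement, and we define the \emph{normal operator} by $\Phi_\W(x)=N_\M(x)$. The partition is a \emph{Whitney stratification} if $\Phi_\W$ has closed graph (Whitney's condition (a)) and the closure of each stratum is a union of strata. It is \emph{semi-algebraic} if its strata are.

We rely on two classical facts.
\begin{itemize}
\item
\emph{Tarski--Seidenberg principle} \cite[Proposition 2.2.4]{BCR}. A set defined from semi-algebraic sets by finitely many logical connectives and quantifiers over real variables is semi-algebraic.
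\item
\emph{Stratification theorem} \cite[4.2 and 4.8]{DM}. Every closed semi-algebraic set $S$ has a semi-algebraic Whitney stratification. Given any single-valued semi-algebraic map $F\colon S\to\R^m$, we can arrange that the restriction of $F$ to each stratum is continuous.
\end{itemize}
The first fact shows that $\partial f$ is semi-algebraic whenever $f$ is: gradients and their limits have $\epsilon$-$\delta$ definitions, and, by Carath\'eodory's theorem, convex combinations of $n+1$ points suffice for the convex hull.

Here is the result of Lewis and Tian \cite[Theorem 2.2]{LT}.

\begin{thm}[Structure of conservative fields]
Suppose that the locally Lipschitz function $f\colon\Rn\to\R$ and the operator $G$ on $\Rn$ are both semi-algebraic. Then $G$ is a conservative field for $f$ exactly when it is closed, locally bounded, and nonempty-valued, and is a selection of $\partial f+\Phi_\W$ for some semi-algebraic Whitney stratification $\W$ of $\Rn$.
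\end{thm}

\begin{proof}
We make two observations, and then prove the two implications.

\medskip\noindent
\emph{Curves are tangent to strata.}
For any Whitney stratification $\W$ of a set $S$, every curve $z(\cdot)$ in $S$ satisfies
\begin{equation}\label{tangent}
\dot z(t)~\perp~\Phi_\W\big(z(t)\big)\quad\text{for almost all } t.
\end{equation}
Indeed, for each stratum $\M$, the set $z^{-1}(\M)\subset[0,1]$ has at most countably many isolated points. Discard all of these, along with the null set where $z$ is not differentiable. For any remaining time $t$, the stratum $\M$ containing $z(t)$ also contains $z(t_r)$ for some sequence $t_r\to t$ with $t_r\ne t$. Hence
\[
\dot z(t)~=~\lim_r\frac{z(t_r)-z(t)}{t_r-t}~\in~T_\M\big(z(t)\big).
\]

\medskip\noindent
\emph{The subdifferential obeys the chain rule.}
Take any Whitney stratification $\V$ of the graph of $f$, a closed semi-algebraic subset of $\Rn\times\R$. We claim that
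\begin{equation}\label{graph}
(y,-1)~\in~\Phi_\V\big(x,f(x)\big)\quad\text{for all } x\in\Rn \text{ and } y\in\partial f(x).
\end{equation}
If $f$ is differentiable at $x$, then $(\nabla f(x),-1)$ is the gradient at $(x,f(x))$ of the function $(w,s)\mapsto f(w)-s$. That function vanishes on the stratum through $(x,f(x))$, so its gradient is normal to the stratum. The inclusion passes to limits of gradients because $f$ is continuous and $\Phi_\V$ is closed, and then to convex combinations because the values of $\Phi_\V$ are subspaces. This proves (\ref{graph}).

For any curve $x(\cdot)$ in $\Rn$, the lift $z(t)=\big(x(t),f(x(t))\big)$ is absolutely continuous, since $f$ is locally Lipschitz. By (\ref{tangent}) and (\ref{graph}), almost every $t$ therefore satisfies
\begin{equation}\label{clarke}
\tfrac{d}{dt}f\big(x(t)\big)~=~\ip{y}{\dot x(t)}\quad\text{for all } y\in\partial f\big(x(t)\big).
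\end{equation}

\medskip\noindent
\emph{Necessity.}
Suppose that $G$ is a conservative field for $f$. Set $H=G-\partial f$, and let $P(x)\in\R^{n\times n}$ be the orthogonal projector onto the span of $H(x)$. In other words, $P(x)$ is the unique symmetric idempotent matrix such that, for all $u\in\Rn$,
\[
P(x)u=0\quad\Longleftrightarrow\quad u\perp H(x).
\]
By the Tarski--Seidenberg principle, this description shows that the map $P$ is semi-algebraic. Choose a semi-algebraic Whitney stratification $\W$ of $\Rn$ such that $P$ is continuous on each stratum. Subtracting (\ref{clarke}) from the chain rule for $G$, we see that every curve $x(\cdot)$ satisfies
\begin{equation}\label{kernel}
P\big(x(t)\big)\,\dot x(t)~=~0\quad\text{for almost all } t.
\end{equation}

Given a point $\bar x$ in a stratum $\M$ and a vector $u\in T_\M(\bar x)$, choose a $C^1$ curve $x\colon[0,1]\to\M$ with $x(0)=\bar x$ and $\dot x(0)=u$. The left-hand side of (\ref{kernel}) is then continuous in $t$, so it vanishes identically. At $t=0$ we obtain $P(\bar x)u=0$, that is, $u\perp H(\bar x)$. As $u$ was arbitrary,
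\[
G(\bar x)-\partial f(\bar x)~\subset~N_\M(\bar x).
\]
Since $\partial f(\bar x)$ is nonempty, we conclude that $G(\bar x)\subset\partial f(\bar x)+\Phi_\W(\bar x)$. The other three properties of $G$ hold by definition.

\medskip\noindent
\emph{Sufficiency.}
We need only check that a selection $G$ of $\partial f+\Phi_\W$ obeys the chain rule. For any curve $x(\cdot)$, almost every time $t$ satisfies both (\ref{clarke}) and, by (\ref{tangent}), $\dot x(t)\perp\Phi_\W(x(t))$. At such a time, each $g\in G(x(t))$ has the form $y+v$ with $y\in\partial f(x(t))$ and $v\in\Phi_\W(x(t))$, so
\[
\ip{g}{\dot x(t)}~=~\ip{y}{\dot x(t)}~=~\tfrac{d}{dt}f\big(x(t)\big).\qedhere
\]
\end{proof}

The argument never uses the assumptions that $G$ is closed, locally bounded, and nonempty-valued. Thus an arbitrary semi-algebraic operator obeys the chain rule for $f$ if and only if it is a selection of $\partial f+\Phi_\W$ for some semi-algebraic Whitney stratification $\W$. Both classical facts hold in every o-minimal structure on the real field \cite{DM}, so the same proof covers that setting.

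\end{document}
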